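# The optimal exponent of $L_q$ regularization for deconvolving piecewise constant images: $q=\frac23$ under curved camera shake

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments with camera shake have ranked the $L_q$ gradient penalties with $L_{2/3}$ first, $L_{1/2}$ and $L_1$ close together, and $L_0$ last. We prove an asymptotic version of this ranking and determine the best exponent in $[0,1]$. We study global minimizers for $n\times n$ piecewise constant images with bounded edge length on a known background, under Gaussian noise and a blur that smooths by $s\in(0,1]$ derivatives. The risk is the mean squared error of the clipped output, in the worst case over images and over noise levels up to a given bound. Exactly one exponent, $q=1/(1+s)$, attains the minimax rate $n^{-1/(1+s)+o(1)}$. Every other exponent loses a power of $n$, whatever the regularization weight.

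Shake along a curved path whose normals cover all directions has $s=\frac12$. For such shake the risks of $L_{2/3}$, $L_{1/2}$ and $L_0$ decay with exponents $\frac23$, $\frac58$ and $\frac12$, and the exponent of $L_1$ lies between $\frac35$ and $\frac8{13}$. When error is measured in the $L^{2/(1+s)}$ norm, $q=1/(1+s)$ remains the only optimal exponent without clipping, with a known noise level, and even if the weight is chosen with knowledge of the true image.

**Keywords:** Image deconvolution; $L_q$ regularization; $L_{2/3}$ regularization; Camera shake; Minimax rate

## 1. Introduction

A photograph taken with a shaking camera is commonly modeled as

$$y=k\otimes x^0+\text{noise},\tag{1.1}$$

where $x^0$ is the sharp image and the kernel $k$ records the motion. When $k$ is known, a standard way to estimate $x^0$ is to minimize

$$\frac\lambda2\sum_i\big((k\otimes x)_i-y_i\big)^2+\sum_{i\sim j}|x_i-x_j|^q,\qquad 0\le q\le1,\tag{1.2}$$

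where $i\sim j$ runs over adjacent pixels. The choice $q=1$ is the anisotropic form of total variation [3], and $q=0$ is the Potts model.

Krishnan and Fergus [2] motivated intermediate exponents by the heavy tails of natural image gradients. Cao, Sun and Xu [1] derived a closed-form thresholding formula for $q=\frac23$ and compared four exponents on eight measured camera-shake kernels [4]. They found $L_{2/3}$ best, $L_{1/2}$ comparable to $L_1$, and $L_0$ worst. This raises the question of whether there is a best exponent, and what determines it.

Existing theory answers neighboring questions. Nikolova [5] described the edges of minimizers with non-convex penalties. For denoising on the square grid, nearly optimal risk bounds are known for total variation [6] and for the $L_0$ penalty [7], and Fan and Guan [7] also proved that total variation is suboptimal on a chain. The closest work is by del Álamo and Munk [9], who built on [8]. For operators with a wavelet-vaguelette decomposition, they found the minimax rate over bounded images of bounded variation. It is the rate that appears below, but their estimator replaces least squares by a multiscale constraint. Liu and Barber [10] singled out $L_{2/3}$ thresholding for an unrelated reason, a worst-case optimization guarantee. As far as we know, the exponents for which (1.2) is rate optimal have not been classified.

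Our answer comes from a scaling relation. Suppose that the blur removes $s$ derivatives and the normalized noise level is $\varepsilon$. On a patch of side $\ell$, noise can imitate a contrast of about $\varepsilon\ell^{-1-s}$. Fitting this false patch improves the data term by about $\varepsilon^2$ at every scale, while its penalty is proportional to $\ell(\varepsilon\ell^{-1-s})^q$. The penalty is independent of $\ell$ exactly when $(1+s)q=1$. Smaller exponents undercharge speckles, and larger exponents undercharge broad faint patches. In either case, a weight strong enough to remove the noise also removes recoverable detail.

We turn this heuristic into upper and lower bounds for global minimizers, on piecewise constant images with a known background. The contributions are as follows.

- For every blur of order $s\in(0,1]$, the exponent $q=1/(1+s)$ is the only one that attains the minimax rate up to $n^{o(1)}$. We prove this for the clipped mean squared error with noise level at most $\sigma$ (Theorem 3.6). We also prove it for the unclipped $L^{2/(1+s)}$ error with noise level exactly $\sigma$ and oracle tuning (Theorem 3.7).
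- Shake along a curved path whose normals cover all directions has order $\frac12$, although its transfer function may vanish (Proposition 2.2). For this blur we find the exact risk exponent for every $q\le\frac23$, and two-sided bounds for $q>\frac23$. These bounds order the four penalties as observed in [1].

On these images the optimal exponent is thus set by the blur. The gradients are exactly sparse, and yet $L_0$ is the worst of the four.

Section 2 formulates the problem. Section 3 gives five lemmas and the two theorems. Section 4 compares the different regularizations under camera shake, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Image deconvolution based on $L_q$ regularization

### 2.1. Formulation

Let $n$ be a power of two. Let $X_n$ be the space of functions on $\mathbb R^2$ that are constant on each of the $n^2$ pixels of $[0,1)^2$ and vanish outside this square. We write $\|\cdot\|_p$ for the $L^p$ norm, so $\|x\|_2^2$ is the mean square of the pixel values. Put

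$$V_q(x)=\frac1n\sum_{i\sim j}|x_i-x_j|^q,\qquad 0^0:=0,$$

including the pairs that cross the boundary of the square. For $0\le q\le1$ the functional $V_q$ is subadditive, and $V_0(x)$ is the total edge length of $x$. Intensities range over $[-1,1]$, and the image class is

$$\mathcal C_n=\{x\in X_n:\ \|x\|_\infty\le1,\ V_0(x)\le1\}.$$

Note that $V_q(x)\le2V_0(x)$ whenever $\|x\|_\infty\le1$. We write $[x]$ for $x$ clipped to $[-1,1]$.

Let $K=K_n$ be the linear blur operator on $X_n$, and give data arrays the norm $\|z\|^2=n^{-2}\sum_i z_i^2$. Each data pixel carries independent $N(0,\sigma^2)$ noise. Only the projection of the data onto the range of $K$ matters, so (1.1) becomes

$$y=Kx^0+\varepsilon W,\qquad \varepsilon=\sigma/n,$$

where $W$ is a standard Gaussian vector in that range. With $\alpha=1/(\lambda n)$, minimizing (1.2) is the same as minimizing

$$J(x)=\tfrac12\|Kx-y\|^2+\alpha V_q(x),\qquad x\in X_n.\tag{2.1}$$

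We write $x_\alpha$ for any global minimizer. The minimization has no intensity constraint, and clipping, when used, is applied afterwards.

Throughout, $\sigma>0$, $s$ and $q$ are fixed and $n$ is large. Constants $c,C>0$ and $o(1)$ terms may depend on these parameters and on the blur, but not on $\alpha$ or $x^0$.

### 2.2. The order of a blur

Write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$ and $\|x\|_{-s}^2=\int\langle\omega\rangle^{-2s}|\hat x(\omega)|^2\,d\omega$. A *scale* is a number $\ell\in\{1,\frac12,\dots,\frac1n\}$, and $\mathcal D_\ell$ is the set of the $\ell^{-2}$ dyadic squares of side $\ell$ in $[0,1)^2$.

**Definition 2.1.** The blur has *order* $s\in(0,1]$ if, with constants independent of $n$,

$$\|K1_Q\|^2\le C\ell^{2+2s}\log n\quad\text{for all scales }\ell\text{ and all }Q\in\mathcal D_\ell,\tag{2.2}$$

$$\|Kx\|\ge c\|x\|_{-s}\quad\text{for all }x\in X_n.\tag{2.3}$$

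In particular $K$ is injective, so (2.1) has a minimizer.

If $\phi\in X_n$ is constant on the squares of $\mathcal D_r$, then $[-\pi/r,\pi/r]^2$ carries at least the fraction $(2/\pi)^4$ of $\int|\hat\phi|^2$. For such $\phi$, (2.3) gives

$$\|\phi\|_2\le Cr^{-s}\|K\phi\|.\tag{2.4}$$

Motion along a path $\gamma:[0,1]\to\mathbb R^2$ has the transfer function

$$\hat k(\omega)=\int_0^1e^{-i\omega\cdot\gamma(t)}\,dt.$$

We model the sampled blur as the discrete convolution on $\mathbb Z^2$ with frequency response $\hat k$ on $[-\pi n,\pi n]^2$. The path is fixed, so its length in pixels grows with $n$.

**Proposition 2.2.** *Let $\gamma$ be continuous and consist of finitely many arcs, on each of which it is $C^\infty$ with $\det(\gamma',\gamma'')\ne0$ up to the endpoints. Suppose that every unit vector is normal to the path at some point that is interior to an arc and is visited only once. Then the blur has order $\frac12$.*

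**Proof.** See Appendix A. □

A circular arc between a half circle and a full circle is an example. The $|\omega|^{-1/2}$ decay produced by curved motion is familiar in computational photography [15]. The point of the proposition is that zeros of $\hat k$ do not destroy (2.3).

## 3. The optimal exponent of $L_q$ regularization

Assume from now on that the blur has order $s$. Define

$$q_*=\frac1{1+s},\qquad p(q)=\frac{2+2sq}{1+2s},\qquad \theta=\frac{q-q_*}{1+2s}.$$

Then $p(q)<2$, $p(q)+\theta=q+q_*$, and $p_*:=p(q_*)=2q_*\ge1$. The rate exponents are

$$\rho_-(q)=\rho_+(q)=\frac{1+sq}{1+2s}\qquad(q\le q_*),$$

$$\rho_-(q)=\frac{p(q)\,q_*}{p(q)+\theta},\qquad \rho_+(q)=\frac{2q_*}{2+\theta}\qquad(q>q_*).$$

They satisfy $\rho_-\le\rho_+\le q_*$, and each equals $q_*$ only at $q=q_*$.

The contrast that noise can imitate at size $\ell$, and the weight needed to suppress it, are

$$t_\ell=\varepsilon\ell^{-1-s},\qquad A(\ell)=\frac{\varepsilon^2}{\ell\,t_\ell^{\,q}}=\varepsilon^{2-q}\ell^{\nu},\qquad \nu=(1+s)q-1\le1.$$

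Substituting $\ell=(\varepsilon/t_\ell)^{q_*}$ gives $A(\ell)^{1/(1+2s)}=\varepsilon^{q_*}t_\ell^{-\theta}$.

We use two reference lengths $r_\pm$. For $q\le q_*$, put $r_\pm=1/n$. For $q>q_*$, define them by

$$t_{r_-}=\varepsilon^{q_*/(p(q)+\theta)},\qquad t_{r_+}=\varepsilon^{q_*/(2+\theta)}.$$

In both cases $1/n\le r_+\le r_-\le n^{-c}$. Put

$$\alpha_\pm=A(r_\pm),\qquad d_\pm=\alpha_\pm^{1/(1+2s)}\asymp n^{-\rho_\pm(q)}.$$

For $q>q_*$, direct substitution gives

$$d_-=t_{r_-}^{\,p(q)},\qquad d_+=t_{r_+}^{\,2},\qquad \alpha_-=\varepsilon^2r_-^{-2}.\tag{3.1}$$

Lemmas 3.1 and 3.2 control the noise, and Lemma 3.3 converts energy bounds into error bounds. Lemmas 3.4 and 3.5 treat weights that are too small and too large, respectively.

### 3.1. Five lemmas

For $x\in X_n$ and a dyadic square $Q$, let $m_Q$ be a median of $x$ on $Q$. Put $c_Q=m_Q-m_{Q^+}$, where $Q^+$ is the parent of $Q$, and put $c_Q=m_Q$ for the unit square. Telescoping gives $x=\sum_Qc_Q1_Q$. Define

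$$N_\ell(x)=\sum_{Q\in\mathcal D_\ell}\min\{1,|c_Q|/t_\ell\}\le\ell^{-2},\qquad N(x)=\sum_\ell N_\ell(x).$$

**Lemma 3.1.** *For every scale $\ell<1$,*

$$\sum_{Q\in\mathcal D_\ell}|c_Q|^q\le\frac{32}{\ell}V_q(x),\qquad\text{and hence}\qquad \varepsilon^2N_\ell(x)\le32A(\ell)V_q(x).\tag{3.2}$$

*If $g(u)=\min\{1,u\}$, or $g(u)=u^p$ with $1\le p\le2$, then for every scale $\ell$,*

$$\sum_{Q\in\mathcal D_\ell}g(|c_Q|)\le8\ell^{-2}\int g(|x|).\tag{3.3}$$

**Proof.** For any real $b$, we have $|x-b|\ge|m_Q-b|$ on at least half of $Q$. Thus every nondecreasing $g\ge0$ satisfies

$$g(|m_Q-b|)\le2\operatorname{avg}_Q g(|x-b|).$$

Taking $b=0$ and using $g(u+v)\le2g(u)+2g(v)$ proves (3.3).

Two applications of the same inequality give

$$|c_Q|^q\le2\operatorname{avg}_Q|x-m_{Q^+}|^q\le8\operatorname{avg}_{Q^+}|x-m_{Q^+}|^q\le16\operatorname{avg}_{z,z'\in Q^+}|x(z)-x(z')|^q.$$

Join the pixels of $z$ and $z'$ by a horizontal path followed by a vertical path. A given adjacent pair in $Q^+$ lies on this path with probability at most $1/(2\ell n)$. By subadditivity, the last average is at most $1/(2\ell)$ times the part of $V_q(x)$ inside $Q^+$. Each parent has four children, so summing proves the first part of (3.2). The second follows from $\min\{1,u\}\le u^q$. □

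For a family $\mathcal S$ of dyadic squares, let $P_{\mathcal S}$ be the orthogonal projection onto the span of $\{K1_Q:Q\in\mathcal S\}$. Let $\mathcal G$ be the event that

- $\|P_{\mathcal S}W\|^2\le32|\mathcal S|\log n$ for every family $\mathcal S$, and
- $\frac12r^{-2}\le\|P_{\mathcal D_r}W\|^2\le2r^{-2}$ for every scale $r\le1/\log n$.

There are at most $(2n^2)^j$ families of size $j$, and $\mathbb P(\chi_j^2>u)\le2^{j/2}e^{-u/4}$. So the first condition fails with probability $O(n^{-6})$. The variable $\|P_{\mathcal D_r}W\|^2$ is chi-square with $r^{-2}$ degrees of freedom, so the second fails with probability $O(e^{-c\log^2n})$. Hence $\mathbb P(\mathcal G)\ge1-n^{-4}$.

**Lemma 3.2.** *On $\mathcal G$, every $x\in X_n$ satisfies*

$$\varepsilon|\langle Kx,W\rangle|\le\tfrac14\|Kx\|^2+C\varepsilon^2N(x)\log n.$$

**Proof.** We use Maurey's random sparsification [11], as in sparse regression [12]. Fix $W$ in $\mathcal G$. For $Q\in\mathcal D_\ell$, put $\tilde c_Q=c_Q$ if $|c_Q|\ge t_\ell$. Otherwise let $\tilde c_Q$ equal $t_\ell\operatorname{sign}c_Q$ with probability $|c_Q|/t_\ell$ and zero with the remaining probability, independently for each $Q$.

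The function $\tilde x=\sum\tilde c_Q1_Q$ has mean $x$, and its number $j$ of nonzero coefficients has mean $N(x)$. By independence and (2.2),

$$\mathbb E\|K\tilde x\|^2\le\|Kx\|^2+\sum_\ell\sum_{Q\in\mathcal D_\ell,\ |c_Q|<t_\ell}|c_Q|\,t_\ell\|K1_Q\|^2\le\|Kx\|^2+C\varepsilon^2N(x)\log n.$$

Every realization satisfies

$$\varepsilon|\langle K\tilde x,W\rangle|\le\varepsilon\|K\tilde x\|\sqrt{32j\log n}\le\tfrac14\|K\tilde x\|^2+32\varepsilon^2j\log n.$$

Taking expectations proves the lemma. □

The next inequality is related to the improved Sobolev inequalities of [14]. Its proof adapts Ledoux's smoothing argument [13]. For $q<1$ an extra absorption step is needed, because tall spikes have a small penalty.

**Lemma 3.3.** *Suppose $p=p(q)>1$. For all $e\in X_n$ and $0<d\le1$,*

$$\sup_{t>0}\,t^p\,|\{|e|>t\}|\le C\big(d^{-2s}\|e\|_{-s}^2+d\,V_q(e)+d\big).$$

**Proof.** Let $\mu(t)=|\{|e|>t\}|\le1$. The supremum $\mathcal N$ is finite because $e$ is bounded. If $t\le d^{1/p}$, then $t^p\mu(3t)\le d$.

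If $t>d^{1/p}$, put $h=d\,t^{q-p}$. Since $p>q$, we have $h\le d^{q/p}\le1$. Let $G$ be convolution with the Gaussian density of standard deviation $h$. For a constant $L>3$, let $w$ be $e$ clipped to $[-Lt,Lt]$, and let $v=e-w$. Then

$$\|w-Gw\|_1\le ChV_1(w)\le Ch(2Lt)^{1-q}V_q(e),\qquad \|Ge\|_2^2\le Ch^{-2s}\|e\|_{-s}^2,$$

$$\|Gv\|_1\le\int_{Lt}^\infty\mu(u)\,du\le\frac{\mathcal N(Lt)^{1-p}}{p-1}.$$

Now $\{|e|>3t\}=\{|w|>3t\}$ and $w=(w-Gw)+Ge-Gv$. Apply Markov's inequality to the three terms at level $t$. Since $ht^{p-q}=d$ and $h^{-2s}t^{p-2}=d^{-2s}$, we obtain

$$t^p\mu(3t)\le CL\,d\,V_q(e)+Cd^{-2s}\|e\|_{-s}^2+\frac{L^{1-p}}{p-1}\mathcal N.$$

Choose $L$ with $3^pL^{1-p}/(p-1)\le\frac12$, take the supremum over both ranges of $t$, and absorb the last term. □

**Lemma 3.4.** *Let $q\ne q_*$ and $\bar r\in\{r_-,r_+\}$, and let the noise level be $\sigma$. On $\mathcal G$, for all $x^0\in\mathcal C_n$ and all $0<\alpha\le A(\bar r)/\log n$,*

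$$\int\min\{1,|x_\alpha-x^0|\}\ge\frac{\min\{1,t_{\bar r}\}}{\log^Cn}.$$

**Proof.** Put $e=x_\alpha-x^0$ and

$$J_0(f)=\tfrac12\|Kf\|^2-\varepsilon\langle Kf,W\rangle+\alpha V_q(f).$$

Up to an additive constant, $J(x^0+f)$ differs from $J_0(f)$ by at most $\alpha V_q(x^0)\le2\alpha$. Therefore $J_0(e)\le J_0(\phi)+4\alpha$ for every $\phi\in X_n$.

Let $r$ be the smallest scale with $\alpha\le2A(r)/\log n$. If $q<q_*$, then $r=\bar r=1/n$. If $q>q_*$, then $0<\nu\le1$, so the largest scale not exceeding $\bar r$ qualifies and $r\le\bar r$. In both cases $\alpha\log n\le\alpha_-\le\varepsilon^2r^{-2}$, by (3.1) when $q>q_*$ and because $\alpha_-\to0$ when $q<q_*$.

*Fitting the noise lowers the energy.* Let $\phi$ be constant on the squares of $\mathcal D_r$, with $K\phi=\varepsilon P_{\mathcal D_r}W$. By (2.4), $\|\phi\|_2\le Ct_r$. Subadditivity and Jensen's inequality give

$$\alpha V_q(\phi)\le4\alpha r^{-1}\|\phi\|_2^q\le C\varepsilon^2r^{-2}/\log n.$$

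Consequently

$$J_0(e)\le-\tfrac12\varepsilon^2\|P_{\mathcal D_r}W\|^2+C\varepsilon^2r^{-2}/\log n\le-\tfrac18\varepsilon^2r^{-2}.$$

*A small error cannot achieve this gain.* Lemma 3.2 now implies

$$\tfrac18\varepsilon^2r^{-2}+\alpha V_q(e)\le C\varepsilon^2N(e)\log n.\tag{3.4}$$

Put $L=1$ if $q<q_*$, and $L=(\log n)^{4/\nu}$ if $q>q_*$. Scales $\ell<r/L$ can exist only if $q>q_*$ and $r>1/n$. The minimality of $r$ then gives $\alpha>A(r)/\log n$, so $A(\ell)\le\alpha/\log^3n$. By (3.2), these scales together contribute at most $\alpha V_q(e)$ to the right side of (3.4).

For the remaining scales, (3.3) gives

$$N_\ell(e)\le8\max\{\ell^{-2},\ \ell^{s-1}/\varepsilon\}\int\min\{1,|e|\}\le\frac{8L^2r^{-2}}{\min\{1,t_r\}}\int\min\{1,|e|\}.$$

There are $O(\log n)$ scales and $t_r\ge t_{\bar r}$, so (3.4) proves the claim. □

For $Q\in\mathcal D_r$ with $r\ge2/n$, let $\psi_Q$ equal $1$ on the left half of $Q$, $-1$ on the right half, and $0$ elsewhere. Then $V_0(\psi_Q)=5r$, and (2.2) gives $\|K\psi_Q\|^2\le Cr^{2+2s}\log n$.

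**Lemma 3.5.** *Let $r\ge2/n$ be a scale and $1\le M\le r^{-2}$. There is an image $x^0=\sum\pm\psi_Q$, summed over $M$ squares of $\mathcal D_r$, such that:*

1. *$V_0(x^0)\le5Mr$ and $\|Kx^0\|^2\le CMr^{2+2s}\log n$;*
2. *every $x\in X_n$ with $V_q(x)\le Mr/2$ satisfies $\|x-x^0\|_p^p\ge\|[x]-x^0\|_p^p\ge Mr^2/4$ for $1\le p\le2$.*

**Proof.** The average of $\|Kx^0\|^2$ over all signs is $\sum\|K\psi_Q\|^2$, so some choice satisfies part 1.

In each square, join every pixel of the left half horizontally to its translate by $r/2$. Each adjacent pair is used at most $rn/2$ times. The jumps of $[x]$ are at most $2$ and no larger than those of $x$, so

$$\langle[x],x^0\rangle\le\tfrac r2V_1([x])\le rV_q(x)\le Mr^2/2.$$

The support of $x^0$ has area $Mr^2$, and $|x^0|=1$ there. Hence the mean of $|[x]-x^0|$ on this support is at least $\frac12$. Jensen's inequality proves part 2. □

### 3.2. The risk of each exponent

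Our first criterion is the mean squared error that defines PSNR, computed after clipping. The weight may depend on $n$, $q$, the blur and the noise bound $\sigma$:

$$R_n(q)=\inf_{\alpha>0}\ \sup_{x^0\in\mathcal C_n}\ \sup_{0\le\sigma'\le\sigma}\ \mathbb E_{\sigma'}\|[x_\alpha]-x^0\|_2^2.$$

Here $\sigma'$ is the actual noise level.

**Theorem 3.6.** *Let the blur have order $s\in(0,1]$, and let $0\le q\le1$.*

1. *$R_n(q)\ge n^{-\rho_+(q)-o(1)}$.*
2. *If $q\ge1-\frac1{2s}$, then $R_n(q)\le n^{-\rho_-(q)+o(1)}$, and the weight $\alpha=\alpha_-\log^3n$ achieves this bound. The condition on $q$ is automatic if $s\le\frac12$ or $q\ge q_*$.*
3. *At noise level $\sigma$, every estimator has worst-case mean squared error at least $n^{-q_*-o(1)}$ on $\mathcal C_n$.*

*In particular, $R_n(q)$ has the minimax order $n^{-q_*+o(1)}$ if and only if $q=1/(1+s)$.*

**Proof.** See Appendix B. □

The proof of part 1 tests large weights on noiseless data. The exponents do not depend on this choice. Appendix B also proves parts 1 and 2 when $\sigma'$ is confined to $[\sigma/\log^4n,\sigma]$, provided that the supremum runs over all $x^0\in X_n$ with $\|x^0\|_\infty\le1$ and the error is divided by $1+V_0(x^0)$.

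The second theorem uses the norm $L^{p_*}$, which is $L^{4/3}$ for camera shake. It involves no clipping and no uncertainty about the noise level. Its lower bound holds for all weights at once, so it covers tuning against the true image, as was done in [1].

**Theorem 3.7.** *Let the blur have order $s\in(0,1]$, let the noise level be exactly $\sigma$, and let $p_*=2/(1+s)$.*

1. *If $q=q_*$ and $\alpha=\varepsilon^{2-q_*}\log^3n$, then with probability at least $1-n^{-4}$,*
$$\|x_\alpha-x^0\|_{p_*}^{p_*}\le n^{-q_*+o(1)}\quad\text{for all }x^0\in\mathcal C_n.$$
2. *If $q\in[0,1]$ and $q\ne q_*$, there is an image $x^0\in\mathcal C_n$ such that, with probability at least $1-n^{-4}$,*
$$\inf_{\alpha>0}\|x_\alpha-x^0\|_{p_*}^{p_*}\ge n^{-\rho_-(q)-o(1)},\qquad\text{where }\rho_-(q)<q_*.$$
3. *For every estimator $\tilde x$ there is $x^0\in\mathcal C_n$ such that $\|\tilde x-x^0\|_{p_*}^{p_*}\ge n^{-q_*-o(1)}$ with probability at least $\frac1{14}$.*

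**Proof.** See Appendix C. □

## 4. Comparison of different regularizations under camera shake

Setting $s=\frac12$ in Theorem 3.6 gives the following.

**Corollary 4.1.** *For camera shake as in Proposition 2.2,*

$$R_n(q)=n^{-\frac{2+q}{4}+o(1)}\qquad\big(0\le q\le\tfrac23\big),$$

$$n^{-\frac8{10+3q}-o(1)}\le R_n(q)\le n^{-\frac{2+q}{2+3q}+o(1)}\qquad\big(\tfrac23<q\le1\big).$$

*Since $\frac23>\frac58>\frac8{13}$ and $\frac35>\frac12$, each of the risks $R_n(\frac23)$, $R_n(\frac12)$, $R_n(1)$, $R_n(0)$ is smaller than the next by a power of $n$.*

Table 1 sets these exponents beside the PSNR values in Table 5 of [1], averaged over its eight kernels. We have run no new experiments.

**Table 1.** Proved decay exponents and reported PSNR. Larger is better in both rows.

| | $L_{2/3}$ | $L_{1/2}$ | $L_1$ | $L_0$ |
|---|---|---|---|---|
| Decay exponent of $R_n$ | 0.667 | 0.625 | 0.600 to 0.615 | 0.500 |
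| Mean PSNR in [1] (dB) | 29.57 | 29.45 | 29.39 | 27.08 |

The two orderings agree. In both rows $L_{1/2}$ and $L_1$ are the closest pair, and $L_0$ is well behind. The experiments used natural images, finite kernels and a splitting algorithm, so the agreement suggests that the same mechanism operates there but does not prove it.

In the notation of (1.2), the rate-optimal choice for this blur is $q=\frac23$ with $\lambda=\sigma^{-4/3}n^{1/3}/\log^3n$. The proofs of the upper bounds use only $J(x_\alpha)\le J(x^0)$. They therefore apply to any computed image whose objective value is no larger than that of the true image.

## 5. Conclusion and future work

For piecewise constant images on a known background and a blur of order $s\in(0,1]$, the model (1.2) attains the minimax rate up to $n^{o(1)}$ at exactly one exponent, $q=1/(1+s)$. This holds under both criteria of Section 3.2. For curved camera shake the exponent is $\frac23$, for which [1] supplies a closed-form thresholding formula.

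Several questions remain open. For $q>q_*$ our bounds prove suboptimality but do not meet; for total variation under camera shake the gap in the exponent is $\frac1{65}$. We have not proved the lower bounds of Theorem 3.6(1) for the fixed class $\mathcal C_n$ at a single known noise level. The results also do not cover smooth shading, intensity constraints inside the minimization, or whether half-quadratic splitting reaches a low enough objective value.

## Appendix A. The proof of Proposition 2.2

**Step 1: decay.** On each arc, $|u\cdot\gamma'|+|u\cdot\gamma''|\ge c$ for every unit vector $u$. Divide the arcs into a bounded number of intervals, on each of which one of the two terms stays above $c/3$. Integration by parts in the first case, and van der Corput's lemma in the second [16, Chapter VIII], give

$$|\hat k(\omega)|\le C\langle\omega\rangle^{-1/2}.\tag{A.1}$$

Let $\Pi=[-\pi n,\pi n]^2$ and $F(\omega)=n^{-2}\sum_jx_je^{-i\omega\cdot j/n}$. Then

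$$\|Kx\|^2=(2\pi)^{-2}\int_\Pi|\hat k|^2|F|^2,\qquad \hat x(\omega)=F(\omega)\,b(\omega/n),$$

where $b$ is the Fourier transform of $1_{[0,1)^2}$. We have $|b|\ge4/\pi^2$ on $[-\pi,\pi]^2$ and $\sum_{j\in\mathbb Z^2}|b(\cdot+2\pi j)|^2=1$. By (A.1) and scaling,

$$\|K1_Q\|^2\le C\int|\omega|^{-1}|\widehat{1_Q}(\omega)|^2\,d\omega\le C\ell^3\qquad(Q\in\mathcal D_\ell),$$

which proves (2.2).

**Step 2: the decay rate is attained on a thick set.** Fix a unit vector $u_0$, and let $\gamma(t_0)$ be the point provided by the hypothesis. Then $u_0\cdot\gamma''(t_0)\neq0$. Choose $\chi\in C_c^\infty(\mathbb R^2)$ equal to $1$ near $\gamma(t_0)$. Since this point is visited only once, we can take the support so small that $\chi\circ\gamma$ is supported in a short interval around $t_0$, inside the arc, on which $|u_0\cdot\gamma''|\geq c$.

For $u$ near $u_0$, the phase $u\cdot\gamma$ has exactly one critical point in that interval. It is nondegenerate, and $\chi\circ\gamma=1$ there. Stationary phase [16, Chapter VIII] gives, for all large $\omega$ in a cone around $u_0$,

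$$c\langle\omega\rangle^{-1/2}\le\Big|\int_0^1\chi(\gamma(t))e^{-i\omega\cdot\gamma(t)}dt\Big|\le\int|\hat\chi(\zeta)|\,|\hat k(\omega-\zeta)|\,d\zeta.\tag{A.2}$$

Finitely many such cones cover all directions.

Put $S=\{\omega:|\hat k(\omega)|\ge\eta\langle\omega\rangle^{-1/2}\}$. Split the last integral into the part where $\omega-\zeta\notin S$, the part where $|\zeta|>R$, and the rest. Use (A.1), the rapid decay of $\hat\chi$, and $\langle\omega-\zeta\rangle^{-1/2}\le2\langle\zeta\rangle^{1/2}\langle\omega\rangle^{-1/2}$. This gives

$$c\le C\eta+C/R+C\,|S\cap B(\omega,R)|.$$

For small $\eta$ and large $R$, it follows that $|S\cap B(\omega,R)|\ge\kappa>0$ for all large $\omega$. After enlarging $R$, this holds for every $\omega$.

Let $S_n$ be the $2\pi n$-periodic extension of $S\cap\Pi$. For large $n$, every axis-parallel square of side $4R$ contains a square of side $2R$ that lies in one period cell. It therefore meets $S_n$ in measure at least $\kappa$.

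**Step 3: stability.** We use the Logvinenko–Sereda theorem in the following form [17]. Suppose that $f\in L^2(\mathbb R^2)$ is supported in a disc of radius $a$, and that a measurable set $E$ meets every axis-parallel square of side $4R$ in measure at least $\kappa$. Then

$$\int|\hat f|^2\le C(a,R,\kappa)\int_E|\hat f|^2.$$

Fix a nonzero $\varphi\in C_c^\infty(\mathbb R^2)$, and define $g$ by $\hat g=\langle\cdot\rangle^{-1/2}*|\hat\varphi|^2$. Then $\hat g\asymp\langle\omega\rangle^{-1/2}$. Also $g$ has compact support, because it is a distribution multiplied by the autocorrelation of $\varphi$. Applying the theorem to $f=g*x$ and $E=S_n$ gives

$$\|x\|_{-1/2}^2\le C\int_{S_n}\langle\omega\rangle^{-1}|\hat x|^2\le C\int_{S\cap\Pi}\langle\omega\rangle^{-1}|F|^2\le C\|Kx\|^2.$$

The middle inequality uses the periodicity of $F$, the identity $\sum_j|b(\cdot+2\pi j)|^2=1$, and $|\omega+2\pi nj|\ge|\omega|$ for $\omega\in\Pi$. This proves (2.3). □

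## Appendix B. The proof of Theorem 3.6

**Part 2.** We allow any $x^0\in X_n$ with $\|x^0\|_\infty\le1$ and any $\sigma'\le\sigma$. Put $P=1+V_0(x^0)\le Cn$, $\alpha=\alpha_-\log^3n$ and $e=x_\alpha-x^0$. From $J(x_\alpha)\le J(x^0)$ and subadditivity,

$$\tfrac12\|Ke\|^2+\alpha V_q(e)\le\varepsilon|\langle Ke,W\rangle|+4\alpha V_0(x^0).$$

At every scale,

$$\varepsilon^2N_\ell(e)\le32\,\alpha_-\big(V_q(e)+1\big).$$

For $q\le q_*$ this follows from (3.2) and $A(\ell)\le\alpha_-$, together with $\varepsilon^2\le A(1)$ at the scale $\ell=1$. For $q>q_*$, use (3.2) when $\ell\le r_-$, and use $N_\ell\le\ell^{-2}$ with (3.1) when $\ell>r_-$.

Summing over the $O(\log n)$ scales and applying Lemma 3.2, we obtain on $\mathcal G$

$$\|Ke\|^2+\alpha V_q(e)\le C\alpha P.$$

By (2.4), this also gives $\|e\|_\infty\le n\|e\|_2\le Cn^2\|Ke\|\le n^3/2$.

Put $d=\alpha^{1/(1+2s)}=n^{-\rho_-(q)+o(1)}$. The condition on $q$ says that $p(q)\ge1$. If $p(q)>1$, then (2.3) and Lemma 3.3 give

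$$|\{|e|>t\}|\le CPd\,t^{-p(q)}\qquad(t>0).\tag{B.1}$$

If $p(q)=1$, take a small $\eta>0$. Since $V_{q+\eta}(e)\le n^{3\eta}V_q(e)$, Lemma 3.3 with exponent $q+\eta$ gives

$$|\{|e|>t\}|\le C_\eta n^{3\eta}Pd\,t^{-p(q+\eta)}\qquad(t>0).\tag{B.2}$$

Finally, $|[x_\alpha]-x^0|\le\min\{2,|e|\}$, and the exponents $p(\cdot)$ are less than $2$. Since $\eta$ is arbitrary,

$$\|[x_\alpha]-x^0\|_2^2\le\int_0^22t\,|\{|e|>t\}|\,dt\le Pn^{-\rho_-(q)+o(1)}.$$

The complement of $\mathcal G$ adds at most $4n^{-4}$ to the expectation, and $P\le2$ on $\mathcal C_n$.

**Part 3.** This is Assouad's argument [18]. Choose a scale $r=n^{-q_*-o(1)}$ so that $\|K\psi_Q\|\le\varepsilon$ for all $Q\in\mathcal D_r$. Let $x^0=\sum\pm\psi_Q$ over $M=\lfloor1/(5r)\rfloor$ fixed squares, with independent uniform signs. Then $x^0\in\mathcal C_n$.

Given the other signs, the two data means corresponding to one sign are at distance at most $2\varepsilon$. Every test of that sign therefore errs with probability at least $\mathbb P(N(0,1)>1)>\frac17$. For an estimator $\tilde x$, use the sign of $\langle\tilde x,\psi_Q\rangle$ as the test. An error forces $\int_Q|\tilde x-x^0|^p\ge r^2$ for every $p\ge1$.

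The expected fraction of errors is at least $\frac17$, so this fraction is at least $\frac1{14}$ with probability at least $\frac1{14}$. Hence, for some choice of signs,

$$\mathbb P\big(\|\tilde x-x^0\|_p^p\ge Mr^2/14\big)\ge\tfrac1{14}.\tag{B.3}$$

Since $Mr^2\ge r/10$, taking $p=2$ proves part 3.

**Part 1.** For $q=q_*$ this follows from part 3. Let $q\ne q_*$.

If $\alpha\le\alpha_+/\log n$, take $x^0=0$ and $\sigma'=\sigma$. On $\mathcal G$, Lemma 3.4 and the Cauchy–Schwarz inequality give

$$\|[x_\alpha]\|_2^2\ge n^{-o(1)}\min\{1,t_{r_+}\}^2\ge n^{-o(1)}d_+.$$

The last step uses (3.1) when $q>q_*$, and $t_{1/n}=\sigma n^s\ge1$ when $q<q_*$.

If $\alpha>\alpha_+/\log n$, let $r$ be the largest scale with $r^{1+2s}\le\alpha_+/\log^3n$. Then $r=n^{-\rho_+(q)-o(1)}\ge2/n$. Take $x^0$ from Lemma 3.5. For any noise level $\sigma'$, the inequality $J(x_\alpha)\le J(0)$ and the bound $\langle Kx_\alpha,Kx^0\rangle\le\frac14\|Kx_\alpha\|^2+\|Kx^0\|^2$ give

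$$\tfrac14\|Kx_\alpha\|^2+\alpha V_q(x_\alpha)\le\frac{C\alpha Mr}{\log n}+\frac{\sigma'}{n}\langle Kx_\alpha,W\rangle.\tag{B.4}$$

Choose $M=\lfloor1/(5r)\rfloor$ and $\sigma'=0$. Then $x^0\in\mathcal C_n$ and $V_q(x_\alpha)\le Mr/2$. Lemma 3.5 gives $\|[x_\alpha]-x^0\|_2^2\ge r/40$, which proves part 1. □

**The variant stated after Theorem 3.6.** The upper bound was proved above with the factor $P$. The lower bounds for $q=q_*$ and for small weights use $\sigma'=\sigma$ and are unchanged.

For $q\neq q_*$ and $\alpha>\alpha_+/\log n$, keep the same $r$, but take $M=r^{-2}$ and $\sigma'=\sigma/\log^4n$. As in part 2, every scale satisfies $\varepsilon^2N_\ell(x)\le32\alpha_+V_q(x)+B$, where

$$B=\varepsilon^2\quad(q<q_*),\qquad B=\varepsilon^2r_+^{-2}=d_+^{2s}\,t_{r_+}^{\,p(q)}\quad(q>q_*).$$

In both cases $B\le d_+^{2s}\le\alpha_+/r$. By Lemma 3.2, on $\mathcal G$ the noise term in (B.4) is at most

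$$\tfrac14\|Kx_\alpha\|^2+\frac{C\alpha\,(V_q(x_\alpha)+1/r)}{\log n}.$$

Thus $V_q(x_\alpha)\le1/(2r)$, and Lemma 3.5 gives a squared error of at least $\frac14$. Dividing by $1+V_0(x^0)\le6/r$ leaves at least $r/24$, as required. □

## Appendix C. The proof of Theorem 3.7

We work on $\mathcal G$ and write $e=x_\alpha-x^0$. Part 3 is (B.3) with $p=p_*$.

**Part 1.** Here $\alpha_-=\varepsilon^{2-q_*}$, so the estimates of Appendix B apply with $P\le2$ and $d=n^{-q_*+o(1)}$. If $s<1$, then $p_*>1$, and (B.1) gives

$$\|e\|_{p_*}^{p_*}\le n^{-p_*}+Cd\int_{1/n}^{n^3}\frac{dt}{t}\le Cd\log n.$$

If $s=1$, then $p_*=1$. The same calculation with (B.2) and $p=p(q_*+\eta)$ gives

$$\|e\|_1\le\|e\|_p\le(C_\eta n^{3\eta}d\log n)^{1/p}.$$

Since $p\to1$ as $\eta\to0$, the claim follows.

**Part 2.** Let $r$ be the largest scale with $r^{1+2s}\le\alpha_-/\log^3n$, so that $r\le d_-$ and $r=n^{-\rho_-(q)-o(1)}$. Take $x^0\in\mathcal C_n$ from Lemma 3.5 with $M=\lfloor1/(5r)\rfloor$. This image does not depend on $\alpha$.

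If $\alpha\le\alpha_-/\log n$, then Lemma 3.4 and Jensen's inequality give

$$\|e\|_{p_*}^{p_*}\ge n^{-o(1)}\min\{1,t_{r_-}\}^{p_*}\ge n^{-o(1)}d_-.$$

For $q>q_*$ the last step uses (3.1) and $p_*<p(q)$. For $q<q_*$ it uses $t_{r_-}\ge1$.

Now let $\alpha>\alpha_-/\log n$, and suppose for contradiction that $\|e\|_{p_*}^{p_*}<r/40$. Since $\|x^0\|_{p_*}^{p_*}\le r/5$, we have $\|x_\alpha\|_{p_*}^{p_*}\le Cd_-$. We claim that every scale satisfies

$$\varepsilon^2N_\ell(x_\alpha)\le\frac{C\alpha_-\big(V_q(x_\alpha)+1\big)}{\log^4n}.\tag{C.1}$$

*Case $q<q_*$.* Define $L$ by $L^{1-q}=\log^4n$. Treating $u\le1/L$ and $u>1/L$ separately gives

$$\min\{1,u\}\le L^{q-1}u^q+L^{p_*-1}u^{p_*}.$$

We have $A(\ell)\le\alpha_-$ and $\varepsilon^2\ell^{-2}t_\ell^{-p_*}=\varepsilon^{2sq_*}$. Lemma 3.1 therefore gives, for $\ell<1$,

$$\varepsilon^2N_\ell(x_\alpha)\le\frac{32\alpha_-V_q(x_\alpha)}{\log^4n}+CL\,\varepsilon^{2sq_*}d_-.$$

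The last term equals $CL\alpha_-(\varepsilon^{q_*}/d_-)^{2s}$. It is at most $\alpha_-n^{-c}$, because $\rho_-(q)<q_*$. It also exceeds $\varepsilon^2$, so it covers the scale $\ell=1$. This proves (C.1).

*Case $q>q_*$.* Define $L$ by $L^\nu=\log^4n$. For $\ell\le r_-/L$ we have $A(\ell)\le\alpha_-/\log^4n$, and (3.2) proves (C.1). For $\ell>r_-/L$, apply (3.3) with $g(u)=u$ and then (3.1):

$$\varepsilon^2N_\ell(x_\alpha)\le8\varepsilon\ell^{s-1}\|x_\alpha\|_1\le\frac{8L\alpha_-\|x_\alpha\|_1}{t_{r_-}}\le CL\,\alpha_-\,d_-^{\,1/p_*-1/p(q)}.$$

This is at most $\alpha_-n^{-c}$, because $p_*<p(q)$. So (C.1) holds in this case too.

Summing (C.1) over the scales and applying Lemma 3.2 gives

$$\varepsilon|\langle Kx_\alpha,W\rangle|\le\tfrac14\|Kx_\alpha\|^2+\frac{C\alpha\,(V_q(x_\alpha)+1)}{\log n}.$$

Inequality (B.4) holds here by the same derivation, with $\alpha_-$ in place of $\alpha_+$. It follows that $V_q(x_\alpha)\le C/\log n\le Mr/2$. Lemma 3.5 then gives $\|e\|_{p_*}^{p_*}\ge r/40$, a contradiction.

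Both ranges of $\alpha$ were treated on the same event $\mathcal G$, so the lower bound holds for all weights simultaneously. □

## References

[1] W. Cao, J. Sun, Z. Xu, Fast image deconvolution using closed-form thresholding formulas of $L_q$ $(q=\frac12,\frac23)$ regularization, J. Vis. Commun. Image R. 24 (2013) 31–41.

[2] D. Krishnan, R. Fergus, Fast image deconvolution using hyper-Laplacian priors, in: Advances in Neural Information Processing Systems, 2009.

[3] L. Rudin, S. Osher, E. Fatemi, Nonlinear total variation based noise removal algorithms, Physica D 60 (1992) 259–268.

[4] A. Levin, Y. Weiss, F. Durand, W.T. Freeman, Understanding and evaluating blind deconvolution algorithms, in: CVPR, 2009, pp. 1964–1971.

[5] M. Nikolova, Analysis of the recovery of edges in images and signals by minimizing nonconvex regularized least-squares, Multiscale Model. Simul. 4 (2005) 960–991.

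[6] J.-C. Hütter, P. Rigollet, Optimal rates for total variation denoising, in: Conference on Learning Theory, 2016.

[7] Z. Fan, L. Guan, Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs, Ann. Statist. 46 (2018); arXiv:1703.01421.

[8] D.L. Donoho, Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition, Appl. Comput. Harmon. Anal. 2 (1995) 101–126.

[9] M. del Álamo, A. Munk, Total variation multiscale estimators for linear inverse problems, Inf. Inference 9 (2020); arXiv:1905.08515.

[10] H. Liu, R.F. Barber, Between hard and soft thresholding: optimal iterative thresholding algorithms, Inf. Inference 9 (2020); arXiv:1804.08841.

[11] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981.

[12] P. Rigollet, A. Tsybakov, Exponential screening and optimal rates of sparse estimation, Ann. Statist. 39 (2011) 731–771.

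[13] M. Ledoux, On improved Sobolev embedding theorems, Math. Res. Lett. 10 (2003) 659–669.

[14] A. Cohen, W. Dahmen, I. Daubechies, R. DeVore, Harmonic analysis of the space BV, Rev. Mat. Iberoam. 19 (2003) 235–263.

[15] A. Levin, P. Sand, T.S. Cho, F. Durand, W.T. Freeman, Motion-invariant photography, ACM Trans. Graphics 27 (3) (2008), Article 71.

[16] E.M. Stein, Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals, Princeton University Press, 1993.

[17] O. Kovrijkine, Some results related to the Logvinenko–Sereda theorem, Proc. Amer. Math. Soc. 129 (2001) 3037–3047.

[18] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.
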